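# Limits of the Entropy Method for Vector-Valued Functions: A Sharp Fourth-Root Sudakov Minoration for Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of functions with values in the unit ball of a Hilbert space, metric entropy bounds the Rademacher complexity of every Lipschitz loss class. We determine how far this bound can be improved for a given design. The complexity under the worst Lipschitz loss, which need not be convex, satisfies a Sudakov minoration with the fourth root of the entropy in place of the square root, and this is sharp at every sample size. Consequently, a parametric rate that is uniform over Lipschitz losses forces entropy $O(\delta^{-4})$, and some classes of smooth functions attain the exponent 4. For these classes, the entropy integral and the coordinate-wise Rademacher complexity both overestimate by a factor of order at least $n^{1/4}$. We also give matching minimax bounds, and show that over all Banach spaces the sharp asymptotic minoration has a sixth root.

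## 1 Introduction

Two inequalities tie the size of an empirical process to the metric entropy $H(\delta)$ of the class that indexes it. Dudley's integral bounds the process from above in terms of $\sqrt{H}$, and Sudakov's minoration bounds it from below in terms of $\sqrt H$. For a bounded real-valued class with entropy of order $\delta^{-p}$, they place the boundary of the parametric rate at $p=2$, and give the rate $n^{-1/p}$ beyond it.

Park and Muandet (2022) developed the upper half of this theory for functions with values in a Hilbert space. They bound the entropy of smooth classes. In their Sections 4.2 and 4.3 they turn entropy into risk bounds by observing that a Lipschitz loss cannot increase it. They propose this route as a basis-free alternative to the contraction inequality of Maurer (2016), which uses a coordinate-wise Rademacher complexity. Both routes treat all Lipschitz losses at once, so the natural benchmark for them is the complexity under the worst Lipschitz loss.

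Some comparisons with this benchmark are known. Foster and Rakhlin (2019) improve the dependence on a finite output dimension for $\ell_\infty$-Lipschitz losses, and show that their improvement fails if the worst-case sample is replaced by the given one. Daniely and Granot (2022) and Magen and Shamir (2023) prove lower bounds for classes of linear maps, by interpolating a Lipschitz loss through well-separated outputs. To our knowledge, no sharp lower bound in terms of entropy was available for a general class and a given design. The aim of this paper is to supply one.

In Section 3, we show that for functions with values in the unit ball, the worst-loss complexity is at least of order
$$\delta\min\{1,H(\delta)^{1/4}/\sqrt n\},$$
where the entropy is taken in $L^1$ of the design law. We also construct classes that attain this bound for all $n$. The fourth root comes from a competition between two kinds of loss. Suppose $e^H$ functions have values spread over $k$ dimensions. A loss made of bumps can treat about $e^k$ of the functions independently, which contributes $\sqrt{k/n}$. A linear loss sees all of them, but only at relative scale $k^{-1/2}$, which contributes $\sqrt{H/(kn)}$. The two balance at $k=\sqrt H$.

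In Section 4, we draw the consequences for learning. For $p\ge4$, there are classes with entropy of order $\delta^{-p}$ on which empirical risk minimisation under a uniform design has rate $n^{-2/p}$ for every bounded Lipschitz loss. This is the square of the rate given by entropy. No class with that much $L^1$ entropy has a better minimax rate under its worst loss.

Our construction uses an idea of Bubeck and Sellke (2021): concentration in dimension $k$ gains a factor $k^{-1/2}$ in the Rademacher complexity of Lipschitz functions. Here the loss is chosen after the class, so the gain fails for some of the functions. We bound the number of exceptions by an argument in the spirit of list recovery for random codes (see Ta-Shma and Zuckerman, 2004). A fourth root also occurs in the minoration of Talagrand (1992) for Gaussian chaos, which concerns a different process and is not used here.

### 1.1 Mathematical Preliminaries & Notations

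Except in Theorem 3.4, $\mathcal Y$ is an infinite-dimensional separable real Hilbert space. Throughout, $\mathcal G$ is a non-empty class of measurable functions from $\mathcal X$ into the **unit ball** of $\mathcal Y$. The letters $c,C$ denote positive universal constants, and $K$ a constant that may depend on fixed parameters; all may change from line to line. We set aside the measurability of suprema, since our lower bounds use finite subclasses and our examples are countable. Standard concentration inequalities are used as in Boucheron et al. (2013).

**Norms and Entropy** We write $|g|$ for the function $x\mapsto\|g(x)\|_{\mathcal Y}$. Its $L^1(Q)$, $L^2(Q)$ and supremum norms are $\|g\|_{1,Q}$, $\|g\|_{2,Q}$ and $\|g\|_\infty$. The empirical measure of $x_1,\dots,x_n$ is $P_n$. The entropy $H(\delta,\mathcal G,\|\cdot\|)$ is the logarithm of the least number of closed $\delta$-balls, with centres in $\mathcal G$, that cover $\mathcal G$. For $B\subset\mathcal Y$ we abbreviate $H(\delta,B)=H(\delta,B,\|\cdot\|_{\mathcal Y})$.

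A set is *$\delta$-separated* if all its pairwise distances exceed $\delta$. A class with $\delta$-entropy at least $H<\infty$ has a finite $\delta$-separated subset with at least $e^H$ elements. As in Park and Muandet (2022), $\mathcal G^m_B$ is the class of $m$-times differentiable functions $[0,1]^d\to\mathcal Y$ whose partial derivatives of orders $0,\dots,m$ take values in $B$.

**Rademacher Averages** Let $I$ be countable and $(\sigma_i)_{i\in I}$ be independent uniform signs. For $V\subset\ell_2(I)$, put $b(V)=\mathbb E\sup_{v\in V}\sum_i\sigma_iv_i$. This is invariant under translations of $V$, and Khintchine's inequality gives
$$\|v-v'\|_2\le\sqrt8\,b(V)\qquad(v,v'\in V).\tag{1}$$
For $u\ge1$, define the norm
$$\|v\|_{(u)}=\inf\{\|a\|_1+\sqrt u\,\|a'\|_2:v=a+a'\}.$$
It is non-decreasing in the absolute value of each coordinate. For a real function $f$ on $\mathcal X$, $\|f\|_{(u)}$ is the norm of $(f(x_i))_{i\le n}$. We use Talagrand's version of Sudakov's minoration.

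**Theorem 1.1** (Ledoux and Talagrand, 1991, Theorem 4.15). *For every $u\ge1$, every finite $V\subset\ell_2(I)$ can be split into at most $e^u$ parts of $\|\cdot\|_{(u)}$-diameter at most $Cb(V)$.*

The cited form is $\epsilon\sqrt{\log N(V,CrB_1+\epsilon B_2)}\le Cr$. Here $r=\mathbb E\sup_V|\sum\sigma_iv_i|$, $B_1$ and $B_2$ are the unit balls of $\ell_1$ and $\ell_2$, and $N$ counts translates. To obtain our form, translate $V$ to contain $0$, so that $r\le2b(V)$, and take $\epsilon=Cr/\sqrt u$.

**Embeddings** The next statement composes three classical results. These are the lemma of Johnson and Lindenstrauss (1984), the extension theorem of Kirszbraun (1934), and the linear embedding of $\ell_2^k$ into $\ell_1^{Ck}$ with bounded distortion (Figiel et al., 1977).

**Theorem 1.2.** *Let $S\subset\mathcal Y$ be finite and non-empty, and let $D\ge C(1+\log|S|)$ be an integer. There is a 1-Lipschitz map $\Phi:\mathcal Y\to\ell_1^D$ with $\|\Phi(y)-\Phi(y')\|_1\ge c\|y-y'\|_{\mathcal Y}$ for $y,y'\in S$.*

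By the triangle inequality, this map satisfies, for all $y,y'\in\mathcal Y$,
$$\|y-y'\|_{\mathcal Y}\le C\big(\|\Phi(y)-\Phi(y')\|_1+\operatorname{dist}(y,S)+\operatorname{dist}(y',S)\big).\tag{2}$$

## 2 Lipschitz Losses of Functions Taking Values in a Hilbert Space

We define the benchmark first for a given sample, and then for a given design law.

**Definition 2.1.** The *empirical worst-loss complexity* of $\mathcal G$ on $x_1,\dots,x_n$ is
$$\hat W_n(\mathcal G)=\sup_{\ell_1,\dots,\ell_n}\mathbb E_\sigma\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i\ell_i(g(x_i)),$$
where the $\ell_i:\mathcal Y\to\mathbb R$ are 1-Lipschitz.

**Definition 2.2.** A *learning problem with design $P$* consists of a measurable loss $\mathcal L:\mathcal Y\times\mathcal Y\to[-2,2]$ that is 1-Lipschitz in its second argument, and a law for $(X,Y)$ with $X\sim P$. With $(X_i,Y_i)$ i.i.d. from this law, the *worst-loss complexity* is
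$$W_n(\mathcal G,P)=\sup\ \mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_i\mathcal L(Y_i,g(X_i)),$$
where the outer supremum is over all learning problems with design $P$.

Clearly $W_n(\mathcal G,P)\le\mathbb E\hat W_n(\mathcal G)$. With a random design, we prove lower bounds for the smaller quantity and upper bounds for the larger. Inserting absolute values in Definition 2.2 would cost at most a factor 2 and an additive $2/\sqrt n$.

Any random 1-Lipschitz function $\ell$ that is jointly distributed with $X$ and takes countably many values defines a learning problem. Indeed, we can name its values by distinct labels $Y\in\mathcal Y$, subtract $\ell(0)$, and truncate at $\pm2$. This leaves the Rademacher averages unchanged.

A second useful problem is $Y=g(X)$ with $\mathcal L(y,y')=\min\{\|y-y'\|_{\mathcal Y},2\}$, for a fixed $g\in\mathcal G$. With (1), it gives, for $g,g'\in\mathcal G$,
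$$\hat W_n(\mathcal G)\ge\frac{\|g-g'\|_{2,P_n}}{\sqrt{8n}},\qquad W_n(\mathcal G,P)\ge\frac{\mathbb E\|g-g'\|_{2,P_n}}{\sqrt{8n}}.\tag{3}$$
Symmetrisation in the same problem gives $\mathbb E\sup_{g'}(\|g-g'\|_{1,P}-\|g-g'\|_{1,P_n})\le2W_n(\mathcal G,P)$. So if a finite $T\subset\mathcal G$ is $\delta$-separated in $\|\cdot\|_{1,P}$, then for every $g\in T$,
$$\mathbb E\min_{g'\in T\setminus\{g\}}\|g-g'\|_{1,P_n}\ge\delta-2W_n(\mathcal G,P).\tag{4}$$

The two known upper bounds can now be stated. Entropy contraction (Park and Muandet, 2022, Section 4.3) and the truncated Dudley integral (Srebro et al., 2010) give $\hat W_n(\mathcal G)\le CJ_n(\mathcal G)$, where
$$J_n(\mathcal G)=\inf_{\alpha>0}\Big\{\alpha+\frac1{\sqrt n}\int_\alpha^\infty\sqrt{H(\delta,\mathcal G,\|\cdot\|_{2,P_n})}\,d\delta\Big\}.$$
Maurer (2016) gives $\hat W_n(\mathcal G)\le\sqrt2\,\hat{\mathfrak R}^e_n(\mathcal G)$ for every orthonormal basis $e=(e_l)$, where
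$$\hat{\mathfrak R}^e_n(\mathcal G)=\tfrac1n\,b\big(\{(\langle g(x_i),e_l\rangle)_{i,l}:g\in\mathcal G\}\big).$$

## 3 The Fourth-Root Minoration and Its Sharpness

Theorem 3.1 is the lower bound, and Theorem 3.2 shows that it is sharp at every sample size. Theorem 3.3 gives extremal classes of smooth functions with polynomial entropy. Theorem 3.4 shows that the fourth root depends on the geometry of the output space. All proofs are in Section 3.2.

**Theorem 3.1.** *There is a universal $c>0$ such that the following hold for all $\mathcal G$, $P$, $n\ge1$ and $\delta>0$.*

*(i) With $H=H(\delta,\mathcal G,\|\cdot\|_{1,P})$,*
$$W_n(\mathcal G,P)\ge c\,\delta\min\Big\{1,\frac{H^{1/4}}{\sqrt n}\Big\}.$$
*If the functions take values in a totally bounded set $B$, then also*
$$W_n(\mathcal G,P)\ge c\,\delta\min\Big\{1,\sqrt{\frac{H}{n(1+H(c\delta,B))}}\Big\}.$$

*(ii) On every sample, $\hat W_n(\mathcal G)\ge c\,\delta\min\{\delta,\ H(\delta,\mathcal G,\|\cdot\|_{2,P_n})^{1/4}/\sqrt n\}$.*

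*(iii) $\liminf_{n\to\infty}\sqrt n\,W_n(\mathcal G,P)\ge c\,\delta\,H(\delta,\mathcal G,\|\cdot\|_{2,P})^{1/4}$.*

**Theorem 3.2.** *For every sufficiently large $M$, there is a class $\mathcal G$ of $M$ functions on a finite set, with uniform law $P$, that is $\frac14$-separated in $\|\cdot\|_{1,P}$ and satisfies*
$$\mathbb E\hat W_n(\mathcal G)\le C\min\Big\{1,\frac{(\log M)^{1/4}}{\sqrt n}\Big\}\qquad\text{for all }n\ge1.$$

Multiplying this class by a scalar shows sharpness at all smaller scales as well.

**Theorem 3.3.** *Let $P$ be uniform on $[0,1]^d$, let $p,\tau>0$, and put*
$$q=\max\{2,\ p/2,\ p-\tau\}.$$
*There is a countable class $\mathcal G$ of $C^\infty$ functions, with values in a compact set $B$ satisfying $H(\delta,B)\le K\delta^{-\tau}$, such that for sufficiently small $\delta$ and all $n$,*
$$K^{-1}\delta^{-p}\le H(\delta,\mathcal G,\|\cdot\|_{1,P})\le H(\delta,\mathcal G,\|\cdot\|_\infty)\le K\delta^{-p},\qquad\mathbb E\hat W_n(\mathcal G)\le Kn^{-1/q}.$$
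*If $p<d/m$, the class can be chosen inside $\mathcal G^m_{B'}$, for a compact $B'$ whose entropy is at most polynomial in $1/\delta$.*

By Theorem 3.1(i), every class with these entropy bounds on $\mathcal G$ and $B$ has $W_n(\mathcal G,P)\ge n^{-1/q}/K$ for large $n$. To see this, take $\delta$ constant, of order $n^{-2/p}$, or of order $n^{-1/(p-\tau)}$, according to which term attains the maximum in $q$. So the exponent $q$ is exact.

**Theorem 3.4.** *If $\mathcal Y$ is any infinite-dimensional separable Banach space, then Theorem 3.1(iii) holds with exponent $1/6$ in place of $1/4$. For $\mathcal Y=c_0$, it fails with every exponent larger than $1/6$.*

Returning to Hilbert spaces, we can read off the largest entropy that is compatible with a parametric rate. The upper bounds below follow by letting $n\to\infty$ in Theorem 3.1, and the examples come from Theorem 3.3.

**Corollary 3.5.** *Suppose $W_n(\mathcal G,P)=O(n^{-1/2})$. Then $H(\delta,\mathcal G,\|\cdot\|_{2,P})=O(\delta^{-4})$. If the functions take values in a set $B$ with $H(\delta,B)=O(\delta^{-\tau})$ and $0<\tau<2$, then $H(\delta,\mathcal G,\|\cdot\|_{1,P})=O(\delta^{-2-\tau})$. Both orders are attained.*

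### 3.1 Examples

We apply these results to the ranges considered by Park and Muandet (2022).

**Example 3.6.** Suppose the functions take values in a set $B$ of finite upper box-counting dimension, as in multi-task learning with a fixed number of tasks. Then $H(\delta,B)=O(\log(1/\delta))$. By Theorem 3.1(i), a parametric rate forces $H(\delta,\mathcal G,\|\cdot\|_{1,P})=O(\delta^{-2}\log(1/\delta))$. The scalar exponent 2 therefore persists.

**Example 3.7.** Let $\mathcal Y=L^2([0,1]^{d'})$, and let $B$ consist of the functions whose partial derivatives up to order $m'$ are bounded by 1. Then $H(\delta,B)=O(\delta^{-\tau})$ with $\tau=d'/m'$. Among $B$-valued classes, the largest $L^1$ entropy exponent compatible with a parametric rate is exactly
$$2+\min\{2,d'/m'\}.$$
The upper bound is Corollary 3.5. For attainment, the class in Theorem 3.3 takes values in cubes $2^{-s}[-k_s^{-1/2},k_s^{-1/2}]^{k_s}$ with $k_s=O(2^{s\tau})$, and its construction allows any isometric copy of $\mathbb R^{k_s}$ in $\mathcal Y$. Use the span of $k_s$ disjointly supported, $L^2$-normalised smooth bumps of width of order $k_s^{-1/d'}$. Each value of a function in the class then has derivatives up to order $m'$ of size $O(2^{-s}k_s^{1/\tau})=O(1)$. So a constant multiple of the class is $B$-valued.

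### 3.2 Proofs of the Main Results

We begin with two results that underlie all the lower bounds in Theorem 3.1.

**Lemma 3.8.** *Let $u\ge1$, $M\ge e^{2u}$ and $v_1,\dots,v_M\in\ell_2(I)$, with repetitions allowed. There is a permutation $\pi$ without fixed points such that*
$$\frac1M\sum_j\|v_j-v_{\pi(j)}\|_{(u)}\le C\,b(\{v_1,\dots,v_M\}).$$

*Proof.* Write $b$ for the Rademacher average on the right. Split the indices according to Theorem 1.1, list them part by part, and let $\pi$ be the cyclic shift of this list. A step within a part has length at most $Cb$. At most $e^u$ steps change part, and each has length at most $\sqrt{8u}\,b$ by (1). These contribute at most $e^{-u}\sqrt{8u}\,b\le2b$ to the average. ∎

For a finite $T\subset\mathcal G$ and a sample, define the mean nearest-neighbour distance
$$\Delta_u(T)=\frac1{|T|}\sum_{g\in T}\ \min_{g'\in T\setminus\{g\}}\big\|\,|g-g'|\,\big\|_{(u)}.$$

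**Proposition 3.9.** *There is a universal $C_0$ such that, for all $u\ge1$:*

*(a) If $\log|T|\ge C_0u^2$, then $\Delta_u(T)\le Cn\hat W_n(\mathcal G)$ on every sample, and $\mathbb E\Delta_u(T)\le CnW_n(\mathcal G,P)$.*

*(b) If the functions take values in $B$ and $\log|T|\ge C_0u(1+H(\eta,B))$, then $\mathbb E\Delta_u(T)\le CnW_n(\mathcal G,P)+C\eta\sqrt{un}$.*

*Proof.* Let $\Phi=(\Phi_x)_{x\in\mathcal X}$ be a family of 1-Lipschitz maps $\mathcal Y\to\ell_1^D$, and write $\Phi g=(\Phi_{x_i}(g(x_i)))_{i\le n}\in\mathbb R^{n\times D}$. For each $\varepsilon\in\{\pm1\}^D$, the function $\langle\varepsilon,\Phi_x(\cdot)\rangle$ is 1-Lipschitz. Attach an independent uniform sign vector $\varepsilon_i$ to each sample point. The products $\sigma_i\varepsilon_{il}$ are then independent uniform signs, so
$$b(\Phi T)\le n\hat W_n(T),\qquad\mathbb E\,b(\Phi T)\le nW_n(T,P).\tag{5}$$

The second inequality requires $x\mapsto\Phi_x$ to be measurable, countably valued and chosen independently of the sample. In (b), $\Phi_x$ will not depend on $x$. In (a), it will depend on $x$ only through $(g(x))_{g\in T}$. There we may assume that the functions in $T$ are countably valued, because $\mathcal Y$ is separable and $\Delta_u(T)$ and $W_n(T,P)$ are continuous under uniform perturbations of these functions.

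*Step 1: most functions are close to a short list of values.* Let $M=\lceil e^{2u}\rceil$, and draw $g_1,\dots,g_M$ independently and uniformly from $T$. Write $\mathbb E'$ for expectation over this draw. Put
$$\rho_j(x)=\min_{l\ne j}\|g_j(x)-g_l(x)\|_{\mathcal Y},\qquad\Psi_{x,j}(y)=\big(\tfrac12\rho_j(x)-\|y-g_j(x)\|_{\mathcal Y}\big)_+.\tag{6}$$
For fixed $x$, these $M$ functions are positive on disjoint open balls. If $y$ and $y'$ lie in the balls with indices $j\ne l$, then
$$\Psi_{x,j}(y)+\Psi_{x,l}(y')\le\|g_j(x)-g_l(x)\|_{\mathcal Y}-\|y-g_j(x)\|_{\mathcal Y}-\|y'-g_l(x)\|_{\mathcal Y}\le\|y-y'\|_{\mathcal Y}.$$
In all other cases, at most one of the functions differs between $y$ and $y'$. Hence $\Psi_x=(\Psi_{x,j})_j$ is 1-Lipschitz into $\ell_1^M$.

The matrix $\Psi g_j$ has $j$th column $(\frac12\rho_j(x_i))_i$, and its other columns vanish. So $\|\Psi g_j-\Psi g_l\|_{(u)}\ge\frac12\|\rho_j\|_{(u)}$ for $l\ne j$, and Lemma 3.8 gives $\frac1M\sum_j\|\rho_j\|_{(u)}\le Cb(\Psi T)$.

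Now set $S(x)=\{g_1(x),\dots,g_{M-1}(x)\}$ and $d_g(x)=\operatorname{dist}(g(x),S(x))$. Then $\rho_M=d_{g_M}$, and $g_M$ is independent of $S$. By exchangeability,
$$\mathbb E'\frac1{|T|}\sum_{g\in T}\|d_g\|_{(u)}=\mathbb E'\|\rho_M\|_{(u)}\le C\,\mathbb E'b(\Psi T).\tag{7}$$

*Step 2: a short list embeds in low dimension.* Apply Theorem 1.2 to each $S(x)$, obtaining maps $\Phi_x$ into $\ell_1^D$ with a common $D\le Cu$. For a matrix $z\in\mathbb R^{n\times D}$ with rows $z_i$, the Cauchy–Schwarz inequality in each row gives
$$\big\|(\|z_i\|_1)_{i\le n}\big\|_{(u)}\le\|z\|_{(uD)}.$$
Combining this with (2), we get, for all $g,g'\in T$,
$$\big\|\,|g-g'|\,\big\|_{(u)}\le C\big(\|\Phi g-\Phi g'\|_{(uD)}+\|d_g\|_{(u)}+\|d_{g'}\|_{(u)}\big).$$
If $C_0$ is large, then $|T|\ge e^{2uD}$, and Lemma 3.8 applies to $(\Phi g)_{g\in T}$ with parameter $uD$. Take $g'=\pi(g)$ and average over $g$. Since $\pi$ is a permutation without fixed points,
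$$\Delta_u(T)\le Cb(\Phi T)+\frac C{|T|}\sum_{g\in T}\|d_g\|_{(u)}.$$
Applying $\mathbb E'$, (7) and (5) proves (a).

For (b), omit Step 1 and let $S(x)$ be a fixed minimal $\eta$-net of $B$. Then $D\le C(1+H(\eta,B))$ and $\|d_g\|_{(u)}\le\eta\sqrt{un}$, and Step 2 gives the claim. ∎

*Proof of Theorem 3.1.* In each part, let $H$ be the relevant entropy. We may assume $0<H<\infty$, since an infinite $H$ can be replaced by arbitrarily large finite numbers. Let $T$ be a finite $\delta$-separated set in the relevant norm, with $\log|T|\ge H$. Whenever the value of $u$ chosen below is less than 1, the claim follows from (3). So we assume $u\ge1$.

(i) For $u\le n$ and $z\in\mathbb R^n$, we have $\|z\|_{(u)}\ge\sqrt{u/n}\,\|z\|_1$. By (4),
$$\mathbb E\Delta_u(T)\ge\sqrt{un}\,\big(\delta-2W_n(\mathcal G,P)\big).$$
Take $u=\min\{n,\sqrt{H/C_0}\}$. Proposition 3.9(a) gives $\delta\le C\sqrt{n/u}\,W_n(\mathcal G,P)$, which is the first claim. For the second, use Proposition 3.9(b), with $\eta$ a small constant multiple of $\delta$ and $u=\min\{n,H/(C_0(1+H(\eta,B)))\}$.

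(ii) If $z\in[0,2]^n$ and $z=a+a'$, then $\|z\|_2^2\le2\|a\|_1+\|z\|_2\|a'\|_2$. Hence $\|z\|_{(u)}\ge\frac14\min\{\|z\|_2^2,\sqrt u\,\|z\|_2\}$. Separation in $\|\cdot\|_{2,P_n}$ therefore gives
$$\Delta_u(T)\ge\tfrac14\min\{n\delta^2,\sqrt{un}\,\delta\}.\tag{8}$$
Apply Proposition 3.9(a) with $u=\sqrt{H/C_0}$.

(iii) By the law of large numbers, $T$ is $\delta$-separated in $\|\cdot\|_{2,P_n}$ with probability tending to 1. Take expectations in (8) on this event, apply Proposition 3.9(a) with $u=\sqrt{H/C_0}$, divide by $\sqrt n$, and let $n\to\infty$. ∎

Theorems 3.2 and 3.3 rest on the following construction. Write $Q_k=[-k^{-1/2},k^{-1/2}]^k$, which lies in the unit ball of $\mathbb R^k$.

**Lemma 3.10.** *Let $\theta>0$, and let $k$, $L$ and $M\ge3$ be positive integers. Put $h=\log M$, and suppose $\max\{128h,h^{1+\theta}\}\le L\le e^k$. There are functions $z_1,\dots,z_M:\{1,\dots,L\}\to Q_k$ that, under the uniform law, are $\frac14$-separated in $L^1$ and satisfy*
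$$\mathbb E\hat W_n(\{z_1,\dots,z_M\})\le K\min\Big\{1,\sqrt{\frac{k+h/k}{n}}\Big\}\qquad\text{for all }n,$$
*where $K$ depends only on $\theta$.*

*Proof.* Let $Z$ be $k^{-1/2}$ times a standard Gaussian vector in $\mathbb R^k$ whose coordinates have been clipped to $[-1,1]$. Thus $Z$ is a $k^{-1/2}$-Lipschitz function of a standard Gaussian vector. Let all the values $z_j(a)$ be independent copies of $Z$.

*Step 1: separation.* For an independent copy $Z'$,
$$\mathbb E\|Z-Z'\|_2\ge\mathbb E\|Z\|_2\ge k^{-1/2}\,\mathbb E\|Z\|_1\ge\tfrac12.$$
By Hoeffding's inequality, a given pair of functions fails to be $\frac14$-separated with probability at most $e^{-L/32}\le M^{-4}$. So separation fails with probability at most $1/18$.

*Step 2: Lipschitz functions concentrate on every large subfamily.* For $F\subset\{1,\dots,M\}$ with $|F|=r\ge1$, define
$$w_a(F)=\sup_\ell\Big(\frac1r\sum_{j\in F}\ell(z_j(a))^2\Big)^{1/2},$$
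where the supremum is over 1-Lipschitz $\ell$ with $\mathbb E\ell(Z)=0$. For such $\ell$, the Gaussian Poincaré inequality gives $\mathbb E\ell(Z)^2\le1/k$. On the unit ball, $\ell^2$ is 4-Lipschitz with values in $[0,4]$.

For $\eta\le1$, split the unit ball into at most $(3/\eta)^k$ cells of diameter at most $2\eta$. The expected $\ell_1$ distance between the empirical frequencies of the cells, based on $r$ points, and their probabilities is at most $\sqrt{(3/\eta)^k/r}$. Comparing $\ell^2$ with its infimum on each cell gives
$$\mathbb Ew_a(F)^2\le\frac1k+8\eta+4\sqrt{(3/\eta)^k/r}.$$
With $\eta=3r^{-1/(3k)}$, we get $\mathbb Ew_a(F)^2\le1/k+28r^{-1/(3k)}$. If this $\eta$ exceeds 1, the same bound holds because $w_a(F)\le2$. Hence
$$\mathbb Ew_a(F)\le\mu_r:=k^{-1/2}+6r^{-1/(6k)}.$$

The variable $w_a(F)$ is a $(kr)^{-1/2}$-Lipschitz function of the underlying Gaussian vectors. So $\mathbb P(w_a(F)>\mu_r+t)\le e^{-krt^2/2}$, and integration gives
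$$\mathbb E\exp\big(\tfrac{kr}4(w_a(F)-\mu_r)_+^2\big)\le2.$$
These variables are independent over $a$. By Markov's inequality,
$$\mathbb P\Big(\frac{kr}4\sum_{a=1}^L(w_a(F)-\mu_r)_+^2>L+3rh\Big)\le M^{-3r}.$$
The sum of these probabilities over all non-empty $F$ is at most $\sum_{r\ge1}M^{-2r}\le1/8$. We may therefore fix a $\frac14$-separated realisation such that
$$\sum_{a=1}^L(w_a(F)-\mu_{|F|})_+^2\le\frac{16h}k\qquad\text{whenever }|F|\ge L.\tag{9}$$

*Step 3: all losses on a given sample.* Let $a_1,\dots,a_n$ be a sample in which no point occurs more than $\nu$ times, and let $\ell_1,\dots,\ell_n$ be 1-Lipschitz. Subtracting constants, assume $\mathbb E\ell_i(Z)=0$. Put $v_j=(\ell_i(z_j(a_i)))_{i\le n}$, and relabel so that $\|v_1\|_2\ge\dots\ge\|v_M\|_2$. For $r\ge L$, (9) with $F=\{1,\dots,r\}$ gives
$$\|v_r\|_2^2\le\frac1r\sum_{j\le r}\|v_j\|_2^2\le\sum_{i=1}^nw_{a_i}(F)^2\le2n\mu_r^2+\frac{32\nu h}k.$$
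Consequently,
$$\|v_r\|_2\le C\Big(\sqrt n\,r^{-1/(6k)}+\sqrt{(n+\nu h)/k}\Big).\tag{10}$$
This also holds for $r<L$, since then $r\le e^k$ and $\|v_r\|_2\le2\sqrt n$.

Put $t_r=\|v_r\|_2\sqrt{\min\{n,\log(2r)\}}$. For $\lambda\ge2$, we have $\mathbb P(\langle\sigma,v_r\rangle>\lambda t_r)\le(2r)^{-\lambda^2/2}$. This is Hoeffding's inequality if $\log(2r)\le n$, and otherwise the event is empty by Cauchy–Schwarz. Summing over $r$ and integrating over $\lambda$ gives $b(\{v_j\})\le C\max_rt_r$. Now $\sqrt{\log(2r)}\,r^{-1/(6k)}\le C\sqrt k$ and $\log(2r)\le2h$, so (10) yields
$$n\hat W_n\le C\Big(\sqrt{nk}+\sqrt{\min\{n,h\}(n+\nu h)/k}\Big).\tag{11}$$

*Step 4: a random sample.* Let $\nu$ be the largest multiplicity in a uniform sample. If $n\le2h$, then for integers $t\ge(1+\theta)/\theta$,
$$\mathbb P(\nu\ge t)\le\frac{L(n/L)^t}{t!}\le\frac{2^t}{t!},$$
because $h\le L^{1/(1+\theta)}$. Thus $\mathbb E\nu\le K$. Splitting a longer sample into blocks of length at most $\lceil h\rceil$ gives $\mathbb E\nu\le K(1+n/h)$ for all $n$. Hence $\min\{n,h\}(n+h\mathbb E\nu)\le Knh$. The lemma follows from (11), Jensen's inequality and the trivial bound $\hat W_n\le1$. ∎

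*Proof of Theorem 3.2.* Apply Lemma 3.10 with $k=\lceil\sqrt h\rceil$, $L=\lceil h^2\rceil$ and $\theta=1$, and embed $\mathbb R^k$ isometrically in $\mathcal Y$. ∎

*Proof of Theorem 3.3.* Put $\kappa=\min\{\tau,p/2\}$, so that $q=\max\{2,p-\kappa\}$. Fix $\beta>p$, taking $\beta<d/m$ if $p<d/m$. Fix $\theta>0$ with $p(1+\theta)<\beta$. For all integers $s\ge s_0$, with $s_0\ge1$ large enough, Lemma 3.10 applies to
$$M_s=\lceil\exp(2^{sp})\rceil,\qquad k_s=\lceil2^{s\kappa}\rceil,\qquad L_s=\lceil2^{s\beta/d}\rceil^d.$$
Call the resulting functions $z_{s,j}$, and identify $\mathbb R^{k_s}$ with any $k_s$-dimensional subspace of $\mathcal Y$.

Choose a $C^\infty$ function $\varphi$ with compact support in $(0,1)^d$, such that $0\le\varphi\le1$ and $\int\varphi\ge\frac12$. Split $[0,1]^d$ into $L_s$ congruent cubes, and let $\varphi_{s,a}$ be $\varphi$ transported to the $a$th cube. Define
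$$g_{s,j}=2^{-s}\sum_{a=1}^{L_s}\varphi_{s,a}\,z_{s,j}(a),\qquad\mathcal G_s=\{g_{s,j}:j\le M_s\},\qquad\mathcal G=\bigcup_{s\ge s_0}\mathcal G_s.$$

*Entropy.* The class $\mathcal G_s$ is $2^{-s}/8$-separated in $\|\cdot\|_{1,P}$, which gives the lower bound. All functions with $2^{-s}\le\delta/2$ lie in one uniform $\delta$-ball. The remaining functions number at most $\exp(K\delta^{-p})$, which gives the upper bound.

*Range and derivatives.* Let $B$ be the union over $s$ of the balls of radius $2^{-s}$ about the origin in $\mathbb R^{k_s}$. This set is compact, and
$$H(\delta,B)\le\log\Big(1+\sum_{s:\,2^{-s}>\delta}(3\cdot2^{-s}/\delta)^{k_s}\Big)\le K\delta^{-\kappa},$$
because $t^{-\kappa}\log(3t)$ is bounded on $t\ge1$. As $H(\delta,B)=0$ for $\delta\ge1$, this gives $H(\delta,B)\le K\delta^{-\tau}$.

Suppose $\beta<d/m$. The partial derivatives of $g_{s,j}$ up to order $m$ lie in the ball of radius $K2^{-s(1-\beta m/d)}$ in $\mathbb R^{k_s}$. The union $B'$ of these balls is compact, and the same computation bounds its entropy by $K\delta^{-\kappa/(1-\beta m/d)}$.

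*Complexity.* If $x_i$ lies in cube $a_i$, then $z\mapsto2^s\ell_i(2^{-s}\varphi_{s,a_i}(x_i)z)$ is 1-Lipschitz. Also $k_s+(\log M_s)/k_s\le K2^{sq}$. Lemma 3.10 and the inequality $\min\{1,t\}\le t^{2/q}$ therefore give
$$\mathbb E\hat W_n(\mathcal G_s)\le K2^{-s}\min\{1,\sqrt{2^{sq}/n}\}\le Kn^{-1/q}.$$

To combine the scales, we use
$$\mathbb E\sup_sU_s\le\sup_s\mathbb EU_s+\sum_s\sqrt{\operatorname{Var}U_s}.$$
First fix the sample and the losses, with $\ell_i(0)=0$, and take $U_s=\max_j\frac1n\sum_i\sigma_i\ell_i(g_{s,j}(x_i))$. Changing one sign changes $U_s$ by at most $2^{1-s}/n$, so the Efron–Stein inequality gives $\operatorname{Var}U_s\le4^{-s}/n$. Hence $\hat W_n(\mathcal G)\le\sup_s\hat W_n(\mathcal G_s)+n^{-1/2}$.

Next take $U_s=\hat W_n(\mathcal G_s)$, which has the same bounded differences as a function of the sample. We conclude that
$$\mathbb E\hat W_n(\mathcal G)\le\sup_s\mathbb E\hat W_n(\mathcal G_s)+2n^{-1/2}\le Kn^{-1/q}.\qquad∎$$

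*Proof of Theorem 3.4. Lower bound.* Put $\Lambda=\liminf\sqrt n\,W_n(\mathcal G,P)$. Let $T$ be a finite $\delta$-separated set in $\|\cdot\|_{2,P}$, with $\log|T|=2k^3>0$. We must show $\Lambda\ge c\delta\sqrt k$. By (3), we may assume $k\ge1$.

For a countably valued random 1-Lipschitz function $\ell$, jointly distributed with $X$, put $f_g=\ell(g(X))$. By the central limit theorem, the Gaussian width of $\{f_g:g\in T\}\subset L^2$ is at most $\Lambda$. Such widths are continuous under uniform perturbations of $T$, uniformly in $\ell$. So we may again take the functions in $T$ to be countably valued.

Repeat the proof of Lemma 3.8 with Sudakov's Gaussian minoration in place of Theorem 1.1. It shows that any list of at least $e^{2u}$ of the $f_g$ admits a permutation without fixed points whose mean $L^2$ displacement is at most $C\Lambda/\sqrt u$. Apply this with $u=k$ and $\ell=\langle\varepsilon,\Psi_X\rangle$, as in Step 1 of Proposition 3.9, which used only the triangle inequality in $\mathcal Y$. We obtain sets $S(x)$ with at most $e^{2k}$ points such that
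$$\frac1{|T|}\sum_{g\in T}\|d_g\|_{2,P}\le\frac{C\Lambda}{\sqrt k}.\tag{12}$$

In place of Theorem 1.2, we use the random sets of Bourgain (1985). Let $t^*$ be the least integer with $2^{t^*}>e^{2k}$. Given $S=S(x)$, draw $t$ uniformly from $\{1,\dots,t^*\}$, and form $A\subset S$ by keeping each point independently with probability $2^{-t}$. Let $\ell=\operatorname{dist}(\cdot,A)$, with $\ell=0$ if $A$ is empty.

Fix $y,y'\in\mathcal Y$. Let $r_t$ be the least radius at which the closed balls about $y$ and $y'$ both contain at least $2^t$ points of $S$, capped at $\|y-y'\|_{\mathcal Y}/3$. Then $r_0\le\operatorname{dist}(y,S)+\operatorname{dist}(y',S)$, and $r_{t^*}=\|y-y'\|_{\mathcal Y}/3$.

If $r_t>r_{t-1}$, the open $r_t$-ball about one of the two points contains fewer than $2^t$ points of $S$. The closed $r_{t-1}$-ball about the other contains at least $2^{t-1}$, and the two balls are disjoint. Given $t$, the set $A$ misses the first ball and meets the second with probability at least $\frac14(1-e^{-1/2})$. On this event, $|\ell(y)-\ell(y')|\ge r_t-r_{t-1}$. Summing over $t$ gives
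$$\|y-y'\|_{\mathcal Y}\le Ck\,\mathbb E|\ell(y)-\ell(y')|+3\operatorname{dist}(y,S)+3\operatorname{dist}(y',S).$$
Hence, for distinct $g,g'\in T$,
$$\delta\le Ck\|f_g-f_{g'}\|_{L^2}+3\|d_g\|_{2,P}+3\|d_{g'}\|_{2,P}.$$
Average this along the permutation obtained with $u=k^3$, and use (12). This gives $\delta\le C\Lambda/\sqrt k$.

*Sharpness.* We use expanders, as Linial et al. (1995) did to show that Bourgain's embedding is optimal. There are 3-regular graphs with arbitrarily many vertices, say $e^k$, whose diameter and mean distance are of order $k$, and on which every 1-Lipschitz function of a uniform vertex has variance at most $C$ (Hoory et al., 2006).

Scale the metric to have diameter 1, and map each vertex to its vector of distances to all vertices. This gives an isometric copy $V$ in the unit ball of $c_0$. A uniform $Z\in V$ satisfies $\operatorname{Var}\ell(Z)\le C/k^2$ for every 1-Lipschitz $\ell$.

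Let $M=\lceil e^{k^3}\rceil$, let $P$ be uniform on $\mathcal X=V^M$, and let $\mathcal G$ consist of the $M$ coordinate maps $g_j$. This class is $c$-separated in $\|\cdot\|_{1,P}$. In any learning problem, subtract from $\ell=\mathcal L(Y,\cdot)$ its mean over $V$, and put $f_j=\ell(g_j(X))\in[-1,1]$. For a fixed set $F$ of $r=\lceil e^{2k}\rceil$ indices, compare the empirical law of $(g_j(X))_{j\in F}$ with the uniform law on $V$, as in Step 2 of Lemma 3.10. This gives
$$\frac1r\sum_{j\in F}\mathbb Ef_j^2\le\frac C{k^2}+\sqrt{e^k/r}\le\frac{C'}{k^2}.$$
So fewer than $r$ indices have $\mathbb Ef_j^2>C'/k^2$. Apply Hoeffding's maximal inequality to these indices and Bernstein's to the rest. We obtain
$$\sqrt n\,W_n(\mathcal G,P)\le C\big(\sqrt k+\sqrt{k^3}/k+k^3/\sqrt n\big).$$
Thus $\Lambda\le C\sqrt k$, while the entropy at a constant scale is at least $k^3$. ∎

## 4 Applications to Statistical Learning Theory

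### 4.1 Minimax Excess Risk with Lipschitz Loss and Random Design

For a learning problem, write $\mathcal R(g)=\mathbb E\mathcal L(Y,g(X))$. Define
$$\mathcal E_n(\mathcal G,P)=\sup_{\mathcal L}\ \inf_{\hat g}\ \sup_{\text{laws with }X\sim P}\Big(\mathbb E\mathcal R(\hat g)-\inf_{g\in\mathcal G}\mathcal R(g)\Big).$$
The estimator $\hat g$ may use $P$ and $\mathcal L$, may be randomised, and need not belong to $\mathcal G$. By symmetrisation, minimising the empirical risk to within $1/n$ gives expected excess risk at most $2W_n(\mathcal G,P)+1/n$. The next result shows that the limitation in Theorem 3.1 applies to all estimators. Its counting step is the one used by Benedek and Itai (1991) for learning under a fixed distribution.

**Theorem 4.1.** *Let $H=H(\delta,\mathcal G,\|\cdot\|_{1,P})$. If $H\ge3n^2$, then $\mathcal E_n(\mathcal G,P)\ge\delta/20-2^{-n}$. If the functions take values in a totally bounded set $B$ and $H\ge1+nH(\delta/16,B)$, then $\mathcal E_n(\mathcal G,P)\ge\delta/8$.*

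*Proof.* For the first claim, put $M=4^n$, and take a finite $\delta$-separated $T$ with $|T|\ge2M^n$. By uniform approximation, assume its functions are countably valued. Draw $g_1,\dots,g_M$ and define $\rho_j$, $\Psi$, $S$ and $d_g$ as in Step 1 of Proposition 3.9. Put $\bar\rho=\mathbb E'\|\rho_M\|_{1,P}$. We use two families of problems.

First, fix a draw with $\frac1M\sum_j\|\rho_j\|_{1,P}\ge\bar\rho$, and choose an index $j^*$ uniformly. Let the label name the loss $\langle\varepsilon,\Psi_X(\cdot)\rangle$, where $\varepsilon_{j^*}=-1$ and the other signs are independent and uniform. By (6), $\sum_j\Psi_{x,j}\le1$, so this loss is bounded by 1. Any function $g$ has risk $-\mathbb E\Psi_{X,j^*}(g(X))$, and $g_{j^*}$ has risk $-\frac12\|\rho_{j^*}\|_{1,P}$.

Given the inputs and all $n$ sign vectors, $j^*$ is uniform on the set $A$ of indices whose signs were always $-1$. So any estimator has conditional expected risk at least $-1/|A|$. The variable $|A|-1$ is binomial with parameters $M-1$ and $2^{-n}$, which gives $\mathbb E[1/|A|]\le2^n/M$. Hence
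$$\mathcal E_n\ge\bar\rho/2-2^{-n}.\tag{13}$$

Second, fix a draw with $\frac1{|T|}\sum_g\|d_g\|_{1,P}\le\bar\rho$, and choose $g\in T$ uniformly. Let $Y$ be a point of $S(X)$ nearest to $g(X)$, with ties broken by index. Let $\mathcal L$ be the metric $\min\{\|y-y'\|_{\mathcal Y},2\}$. By the triangle inequality,
$$\mathcal R(\hat g)-\mathcal R(g)\ge\int\mathcal L(\hat g,g)\,dP-2\|d_g\|_{1,P}.$$
Given the inputs and its internal randomness, $\hat g$ takes at most $M^n$ values. Each is within $\delta/2$ of at most one member of $T$ in the metric $\int\mathcal L\,dP$. So the integral exceeds $\delta/2$ with probability at least $\frac12$, and
$$\mathcal E_n\ge\delta/4-2\bar\rho.\tag{14}$$
Adding four times (13) to (14) proves the first claim. For the second, repeat the proof of (14) with $S(x)$ a fixed minimal $\delta/16$-net of $B$. ∎

Taking $\delta$ of order $n^{-2/p}$ or $n^{-1/(p-\tau)}$, and using Theorem 3.3, we obtain the best rate compatible with a given entropy.

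**Corollary 4.2.** *Suppose $H(\delta,\mathcal G,\|\cdot\|_{1,P})\ge\delta^{-p}/K$ for small $\delta$. Then $\mathcal E_n(\mathcal G,P)\ge n^{-2/p}/K$ for large $n$. If also the functions take values in $B$ with $H(\delta,B)\le K\delta^{-\tau}$ and $0<\tau<p/2$, then $\mathcal E_n(\mathcal G,P)\ge n^{-1/(p-\tau)}/K$ for large $n$. Empirical risk minimisation on the classes of Theorem 3.3 attains the first rate if $p\ge4$, and the second if $p-\tau\ge2$.*

### 4.2 Discussion on the Entropy Integral and Coordinate-Wise Rademacher Complexity

We now measure how much the two upper bounds of Section 2 can lose.

**Theorem 4.3.** *(i) For every class $\mathcal G$ and every sample,*
$$J_n(\mathcal G)\le Cn^{1/4}\big(\hat W_n(\mathcal G)+n^{-1/2}\big).$$

*(ii) For $p>2$ and large $n$, the class of Theorem 3.3 satisfies*
$$\mathbb EJ_n(\mathcal G)\ge n^{-1/p}/K\qquad\text{and}\qquad\mathbb E\inf_e\hat{\mathfrak R}^e_n(\mathcal G)\ge n^{-1/p}/K.$$

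With $p=4$ and $\tau=2$, the true complexity is $O(n^{-1/2})$, while both bounds are at least of order $n^{-1/4}$. So the factor $n^{1/4}$ in (i) is optimal. Park and Muandet (2022) point out that $\hat{\mathfrak R}^e_n$ depends on the basis. Part (ii) shows that it can give the wrong polynomial rate in every basis, even one chosen after seeing the sample.

*Proof.* (i) Let $c$ be the constant of Theorem 3.1. Put $R=\hat W_n(\mathcal G)+n^{-1/2}$ and $\alpha=c^{-1/2}n^{1/4}R$. For $\delta\ge\alpha$, we have $c\delta^2\ge\sqrt nR^2\ge R>\hat W_n(\mathcal G)$. So Theorem 3.1(ii) gives
$$\sqrt{H(\delta,\mathcal G,\|\cdot\|_{2,P_n})}\le\frac{nR^2}{c^2\delta^2}.$$
Integrating, $J_n(\mathcal G)\le\alpha+\sqrt nR^2/(c^2\alpha)\le Cn^{1/4}R$.

(ii) Let $s$ be the least integer with $2^{sp}\ge2n$. Then $2^{-s}$ is of order $n^{-1/p}$, and $|\mathcal G_s|\ge e^{2n}$. Let $\gamma_n$ be the least number such that $\mathcal G_s$ splits into at most $e^n$ parts of $\|\cdot\|_{1,P_n}$-diameter at most $\gamma_n$.

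At most $e^n$ functions are alone in their part. So the mean nearest-neighbour distance of $\mathcal G_s$ in $\|\cdot\|_{1,P_n}$ is at most $\gamma_n+2e^{-n}$. By (4),
$$\mathbb E\gamma_n\ge2^{-s}/8-2W_n(\mathcal G,P)-2e^{-n}\ge n^{-1/p}/K$$
for large $n$, because $q<p$.

For $\delta<\gamma_n/2$ we have $H(\delta,\mathcal G,\|\cdot\|_{2,P_n})>n$, so $J_n(\mathcal G)\ge\gamma_n/2$. Finally, a matrix $z$ with $n$ rows $z_i$ satisfies $\sum_i\|z_i\|_2\le\|z\|_{(n)}$. Applying Theorem 1.1 with $u=n$ to the coordinate matrices of $\mathcal G_s$ gives $\gamma_n\le C\hat{\mathfrak R}^e_n(\mathcal G)$ for every basis $e$. ∎

## 5 Discussion & Future Directions

We have found the sharp converse to the entropy bound for Lipschitz losses of bounded Hilbert-valued functions under a given design. The square root of the entropy becomes a fourth root, and the largest entropy exponent compatible with a parametric rate moves from 2 to 4. For $p\ge4$, the rate $n^{-1/p}$ can improve to its square and no further.

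These results concern the passage from entropy to risk, and they do not change the entropy estimates for the full classes $\mathcal G^m_B$. Our extremal classes are randomly constructed and non-convex, and we do not know whether a convex class can attain the exponent 4. The bump losses in our lower bounds are also non-convex, so the sharp minoration for convex or smooth losses is a separate question. Finally, it would be interesting to know which Banach spaces share the exponent $1/4$, and whether exponents strictly between $1/6$ and $1/4$ occur.
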